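# Short Proofs for the Price of Indivisibility in Cake Cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval cake is divided among $n$ players whose valuations are normalized and given by continuous densities. The price of indivisibility is the supremum of the factor by which optimal welfare grows when each player may receive $k$ intervals instead of one. Arunachaleswaran and Gopalakrishnan stated bounds for four variants of this price, and this note gives short proofs of all four. For two players without fairness constraints, the utilitarian price is $2-1/k$; the upper bound comes from adding two inequalities. The egalitarian price and the two envy-free prices lie between $\min\{k,n\}$ and $n$; all three lower bounds come from one periodic instance. The only outside result used is the existence of a contiguous envy-free allocation.

## 1 Introduction

In cake cutting, a divisible resource is shared among players who value its parts differently. An allocation is *envy-free* if everyone likes her own portion at least as much as any other. Its *utilitarian welfare* is the sum of the players' utilities, and its *egalitarian welfare* is their minimum.

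One interval per player is often the practical choice, but it can waste most of the available welfare. Arunachaleswaran and Gopalakrishnan [1] introduced the following measures of how much is recovered by allowing a few more pieces.

**Definition 1.1.** An allocation is *$k$-contiguous* if every portion is a union of at most $k$ intervals, and *contiguous* if it is 1-contiguous. For a given instance, $U_k$ and $E_k$ are the optimal utilitarian and egalitarian welfare of $k$-contiguous allocations. The corresponding optima over envy-free $k$-contiguous allocations are $U_k^f$ and $E_k^f$.

**Definition 1.2.** With suprema taken over all $n$-player instances,

$$
\begin{aligned}
POIU(n,k)&=\sup U_k/U_1, & POIU_f(n,k)&=\sup U^f_k/U^f_1,\\
POIE(n,k)&=\sup E_k/E_1, & POIE_f(n,k)&=\sup E^f_k/E^f_1.
\end{aligned}
$$

The definitions in [1] say "max", but the bound on $POIU_f$ there is obtained as a limit, so a supremum is meant.

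### 1.1 Results

**Main Theorem.** *In the model of Section 2, for all integers $n,k\ge1$,*

$$POIU(2,k)=2-\frac1k,\qquad POIE(n,k)=\min\{k,n\},$$

$$\min\{k,n\}\le POIU_f(n,k)\le n,\qquad \min\{k,n\}\le POIE_f(n,k)\le n.$$

These are the four primary results of [1, Section 1.1], with the small addition that $POIE(n,k)\ge k$ is an equality for $k<n$.

The proof rests on two observations.

1. For two players, the best contiguous welfare is $1+M$, where $M$ is the largest disagreement about the value of a prefix of the cake. With $k$ pieces each, the welfare is at most $1+(2k-1)M$.
2. Suppose all densities are positive and have a common period. Then all players agree on which intervals are worth more than one period, namely those that are longer than one period. Envy-freeness becomes a constraint on lengths.

### 1.2 Some Related Work

The prices above are modelled on the price of fairness, studied by Caragiannis et al. [4] and, for contiguous allocations, by Aumann and Dombb [2].

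The two-player argument in [1] first treats instances with disjoint supports, by a case analysis of consecutive cuts, and then passes to general instances by induction. Its envy-free bounds use two perturbed constructions and lemmas about the structure of optimal allocations. None of these steps is needed here. Nor is the secondary existence result of [1], derived from a cake cutting game, which I do not reprove. I do borrow both of my examples in outline. The one in Section 3.1 is a smooth form of the two-player example in [1]. The cyclic layout in Section 2.1, and the counting behind Lemma 2.2(b), come from [1, Theorem 3.8].

Bei, Lam, Lu and Suksompong [3] study the welfare cost of connectivity for indivisible goods on a graph, without an envy-freeness constraint. They determine the two-player utilitarian price on trees, and a path with $2k$ goods is the discrete counterpart of Section 3.1. I have not compared my argument with their proof of that result, and claim no priority for the first observation. The device of keeping each player's best piece, used in Section 3.2, appears in [1, Lemma 3.7] and [3, Lemma 3.1].

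The closest precedent I know for the second observation is due to Jankó, Joó, Segal-Halevi and Yuen [5, Lemma 3.1 and Theorem 3.2]. Their results show that if players with positive densities agree on how to cut the cake into $n$ intervals of equal value, then a contiguous allocation giving everyone at least $1/n$ gives everyone exactly $1/n$. For allocations of the whole cake, this implies the case $k\ge n$ of Lemma 2.2(c). The direct argument below covers all $k$ at once.

## 2 Model and Notations

The cake is $[0,1]$. Player $i\in\{1,\dots,n\}$ has a continuous density $d_i\ge0$ with integral 1, and values a set $S$ at $V_i(S)=\int_S d_i$. An allocation consists of portions $A_1,\dots,A_n$, each a finite union of intervals, which are disjoint apart from endpoints. Player $i$ has utility $V_i(A_i)$, and envy-freeness means $V_i(A_i)\ge V_i(A_j)$ for all $i,j$. The length of an interval $I$ is $|I|$.

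The proofs are valid whether or not cake may be discarded. When envy is not a concern, we may assume that none is: attaching each unallocated gap to a neighbouring piece lowers no utility and creates no new piece.

The envy-free prices are well defined because of a classical theorem of Stromquist [6] (see also Su [7]): *every instance has a contiguous envy-free allocation of the whole cake.* It also gives the general upper bound.

**Lemma 2.1.** *Each of $POIE(n,k)$, $POIU_f(n,k)$ and $POIE_f(n,k)$ is at most $n$.*

*Proof.* In Stromquist's allocation, each player has a most valuable one of $n$ portions whose values to her sum to 1. Hence $E_1\ge E_1^f\ge1/n$ and $U_1^f\ge1$. No allocation has egalitarian welfare above 1 or utilitarian welfare above $n$. ∎

### 2.1 A Periodic Instance

Put $m=\min\{k,n\}$ and fix $0<\varepsilon<1/2$. Cut the cake into $mn$ cells of equal length, and label them from left to right by repeating $1,2,\dots,n$ a total of $m$ times. Let $b_i$ be a triangular bump of height $2n$ on each cell labelled $i$, symmetric and vanishing at the ends of the cell, and let $b_i$ be zero elsewhere. Each bump has area $1/m$. The instance $P_\varepsilon$ has densities

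$$d_i=\varepsilon+(1-\varepsilon)\,b_i .$$

Each $d_i$ is continuous, has integral 1 and has period $1/m$. So every interval of length $1/m$ is worth exactly $1/m$ to every player. As $d_i$ is strictly positive, it follows that for every player $i$ and interval $I$,

$$V_i(I)\le \frac1m\quad\Longleftrightarrow\quad |I|\le\frac1m. \tag{1}$$

**Lemma 2.2.** *In $P_\varepsilon$:*

*(a) some envy-free $k$-contiguous allocation gives every player at least $1-\varepsilon$;*

*(b) every contiguous allocation gives some player at most $1/m$;*

*(c) every envy-free contiguous allocation gives every player at most $1/m$.*

*Proof.* (a) Give player $i$ the $m\le k$ cells labelled $i$. She gets at least $1-\varepsilon>1/2$, so she envies nobody.

(b) Let player $p$ hold a shortest portion. Its length is at most $1/n\le1/m$, so by (1) she values it at most $1/m$.

(c) Since $p$ envies nobody, she values every portion at most $1/m$. By (1), every portion has length at most $1/m$. By (1) again, every portion is worth at most $1/m$ to its holder. ∎

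## 3 The Price of Indivisibility

### 3.1 POIU without Fairness

**Theorem 3.1.** $POIU(2,k)=2-1/k$.

*Proof.* Let $F(x)=V_1([0,x])-V_2([0,x])$ and $M=\max_x|F(x)|$. A single cut at $x$ yields welfare $1+F(x)$ or $1-F(x)$, according to who takes the left side. Thus

$$U_1=1+M.$$

*Upper bound.* Take a $k$-contiguous allocation of the whole cake, with welfare $W$. By symmetry, assume that player 1 holds the leftmost piece. Write her pieces as $[s_j,t_j]$ for $1\le j\le r$, where $r\le k$ and $s_1=0$. Since $F(0)=0$,

$$W=1+V_1(A_1)-V_2(A_1)=1+\sum_{j=1}^r\bigl(F(t_j)-F(s_j)\bigr)\le1+(2k-1)M.$$

Adding $k-1$ copies of the trivial inequality $W\le2$ gives

$$kW\le(2k-1)(1+M)=(2k-1)\,U_1 .$$

*Lower bound.* Let $c(x)=\pi\cos((2k-1)\pi x)$, and take $d_1=\max\{c,0\}$ and $d_2=\max\{-c,0\}$. Both have integral 1, because $\int_0^1c=0$ and $\int_0^1|c|=2$. The zeros of $c$ cut the cake into $2k$ intervals of alternating sign. Giving the positive ones to player 1 and the negative ones to player 2 shows that $U_k=2$. On the other hand,

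$$F(x)=\frac{\sin((2k-1)\pi x)}{2k-1},\qquad\text{so}\qquad U_1=1+\frac1{2k-1}.$$

The ratio $U_k/U_1$ is $2-1/k$. ∎

### 3.2 POIE without Fairness

**Theorem 3.2.** $POIE(n,k)=\min\{k,n\}$.

*Proof.* By Lemma 2.2(a) and (b), the instance $P_\varepsilon$ has $E_k\ge1-\varepsilon$ and $E_1\le1/m$. Letting $\varepsilon\to0$ gives $POIE(n,k)\ge m$.

The upper bound $n$ is Lemma 2.1. For the upper bound $k$, take any $k$-contiguous allocation, let each player keep only her best piece, and fill the gaps. The result is contiguous, and everyone retains at least $1/k$ of her utility. ∎

### 3.3 POIU with Fairness

**Theorem 3.3.** $\min\{k,n\}\le POIU_f(n,k)\le n$.

*Proof.* By Lemma 2.2(a) and (c), the instance $P_\varepsilon$ has $U_k^f\ge n(1-\varepsilon)$ and $U_1^f\le n/m$. Let $\varepsilon\to0$. The upper bound is Lemma 2.1. ∎

### 3.4 POIE with Fairness

**Theorem 3.4.** $\min\{k,n\}\le POIE_f(n,k)\le n$.

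*Proof.* By Lemma 2.2(a) and (b), the instance $P_\varepsilon$ has $E_k^f\ge1-\varepsilon$ and $E_1^f\le1/m$. Let $\varepsilon\to0$. The upper bound is Lemma 2.1. ∎

Theorems 3.1–3.4 together are the Main Theorem.

## 4 Discussion

Parts (a) and (b) of Lemma 2.2 also hold at $\varepsilon=0$, so the two egalitarian lower bounds are witnessed by a single instance, without a limit. Part (c) needs the positive background density. For $n=k=2$ and $\varepsilon=0$, the cells are $1\,2\,1\,2$, and giving the first three to player 1 and the last to player 2 is envy-free with welfare $3/2$.

The construction in [1, Theorem 3.14] instead keeps the supports disjoint and makes one cell of each player slightly heavier. As I read that construction, this is not enough. For $n=k=3$, its cells are

$$1\;\,2\;\,3^*\;1\;\,2^*\;3\;\,1^*\;2\;\,3,$$

where a starred cell is worth $1/3+2\delta$ to its owner and an unstarred cell is worth $1/3-\delta$. Give the first four cells to player 1, the fifth to player 2, and the last four to player 3. For $0<\delta<1/12$ this is envy-free and has welfare $5/3-2\delta$, which exceeds the claimed optimum $1+6\delta$. On this reading, Lemma 2.2(c) repairs that step as well as shortening it.

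The arguments here do not determine $POIU(n,k)$ for $n\ge3$, or the exact values of the two envy-free prices for $1<k<n$.

## References

[1] E. R. Arunachaleswaran and R. Gopalakrishnan. The price of indivisibility in cake cutting. arXiv:1801.08341, 2018.

[2] Y. Aumann and Y. Dombb. The efficiency of fair division with connected pieces. *ACM Transactions on Economics and Computation* 3(4), 2015.

[3] X. Bei, A. Lam, X. Lu and W. Suksompong. Welfare loss in connected resource allocation. *Proceedings of IJCAI*, 2660–2668, 2024. Numbering follows arXiv:2405.03467.

[4] I. Caragiannis, C. Kaklamanis, P. Kanellopoulos and M. Kyropoulou. The efficiency of fair division. *Theory of Computing Systems* 50(4):589–610, 2012.

[5] Z. Jankó, A. Joó, E. Segal-Halevi and S. M. Yuen. On connected strongly-proportional cake-cutting. *Proceedings of ECAI*, 2024. Numbering follows arXiv:2312.15326.

[6] W. Stromquist. How to cut a cake fairly. *American Mathematical Monthly* 87(8):640–644, 1980.

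[7] F. E. Su. Rental harmony: Sperner's lemma in fair division. *American Mathematical Monthly* 106(10):930–942, 1999.
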